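# Minimax error bounds for learners trained with interdependent data

Claude

*Autonomous unpublished manuscript*

## Abstract

Usunier, Amini and Gallinari showed that when $N$ training examples are computed from overlapping sets of independent inputs, Rademacher bounds remain valid with $N$ replaced by $N/\chi$, where $\chi$ is the fractional chromatic number of the dependency graph. We show that learnability itself does not transfer in this way. A class of partial classifiers, learnable from i.i.d. data at rate $3/N$, cannot be learned better than chance from data with $\chi=2$, however large $N$ is. The same holds for a multiclass problem.

The price of dependence is set by the degrees of the graph. For convex Lipschitz losses, we determine the minimax excess risk of *every* dependency structure with bounded $\chi$, up to constants. On $\Delta$-regular graphs it is $\Delta^{1/4}/\sqrt N$. For realizable classification, any i.i.d. learner can be converted into one with effective sample size $N/\Delta$. This is optimal already for $\chi=2$, and no regular graph offers more than $O(N/\sqrt\Delta)$.

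## 1 Introduction

Training examples are often built from shared objects. In ranking, a document takes part in many pairs. In a recommender system, a rating enters both the description of a user and the description of an item. [16] modelled such data as a fixed function of independent inputs. Using the fractional covers of [9], they proved that a class with small Rademacher complexity keeps its generalization bound, with the sample size $N$ divided by the fractional chromatic number $\chi$ of the dependency graph. They drew the lesson that guarantees for i.i.d. data are inherited by interdependent data.

Later work, surveyed in [18], has strengthened this view. [12] proved chromatic PAC-Bayes bounds, and [17] replaced colourings by fractional matchings. Sharp rates for VC classes are also known under Dobrushin's condition [3]. However, several basic problems are learnable *without* uniform convergence. They include high-dimensional convex learning [13, 7], multiclass classification [4], and classification under assumptions on the data, modelled by partial classifiers [1]. The argument of [16] does not reach these problems. The stability bounds of [19] apply to the first one, but lose a factor of the order of the maximum degree $\Delta$, which leads to an excess risk of order $\sqrt{\Delta/N}$. Since $\Delta$ can be of order $N$ when $\chi=2$, this leaves open whether anything is inherited in general.

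In this paper we answer this question, with lower bounds that hold for all algorithms.

- **Learnability is not inherited.** A classification problem with i.i.d. error $3/N$ becomes impossible when the sample is the union of two samples, each made of independent examples (theorem 11).
- **The convex rate is an explicit function of the graph.** We define a quantity $\Lambda$ from the degrees. For every structure, the minimax excess risk lies between $\Lambda/8$ and $4\chi^{1/4}\Lambda$ (theorem 6).
- **Inheritance holds with the degree in place of $\chi$.** Bagging [2] turns any i.i.d. learner into a learner for interdependent data, at a price which is optimal in the worst case (corollary 4 and theorem 9).

Section 2 sets up the model. Section 3 proves a stability inequality for bagged algorithms. Section 4 treats convex losses, and section 5 treats classification.

## 2 Formal framework

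We use the model of [16] with a general loss. The inputs $S=(s_p)_{p=1}^n$ are independent, with an unknown product distribution. A known map $\varphi$ produces the training data $Z=(z_i)_{i=1}^N=\varphi(S)$. For a bounded loss $\ell$, the empirical risk and the risk are
$$L(h,Z)=\frac1N\sum_{i=1}^N\ell(h,z_i),\qquad L(h)=\mathbb E\,L(h,Z).$$
All spaces are standard Borel and all maps are measurable.

**Definition 1** (Structures and learners). *A structure $\mathcal G$ is a family of nonempty sets $[1],\dots,[N]\subset\{1,\dots,n\}$. The map $\varphi$ has structure $\mathcal G$ if each $z_i$ depends only on the inputs in $[i]$. A learner is any randomized map from $S$ to a hypothesis.*

The learners of our upper bounds use only $Z$ and $\mathcal G$. Our lower bounds hold even for learners that see $S$.

**Examples** In bipartite ranking with $n_+$ positive and $n_-$ negative inputs, $\chi$ and $\Delta$ are both of order $\max(n_+,n_-)$, so this task cannot tell them apart. In the *matrix structure*, the inputs are the entries of an $r\times r$ matrix, with one example per row and one per column. The rows are independent, and so are the columns. Here $N=2r$, $\chi=2$ and $\Delta=r+1$.

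As in [16], the examples need not have the same law. If they do, the learner can simply keep $N/\chi$ independent ones. On the other hand, unequal laws alone are harmless: for $\Delta=1$ our upper bounds give the i.i.d. rates.

**Notations** Let $V=\{1,\dots,N\}$. For a set $T$ of inputs, let $\Gamma(T)=\{j:[j]\cap T\ne\emptyset\}$. The dependency graph $\Gamma$ joins two examples when they share an input. We write $\Gamma_i=\Gamma([i])$, $\Delta_i=|\Gamma_i|$ and $\Delta=\max_i\Delta_i$, so degrees count the vertex itself. Let $k$ be the largest number of examples that read one input. Then $k\le\chi\le\Delta$.

Both lower bounds use the following device. Fix an integer $q$ and let $\sigma$ be uniform on $\{1,\dots,q\}^n$. A *cell* is a pair $(i,\tau)$ with $\tau\in\{1,\dots,q\}^{[i]}$. A *table* $\theta$ assigns an element of the example space $\mathcal Z$ to each cell. It defines training data $Z_\theta(\sigma)=(\theta(i,\sigma_{[i]}))_{i\in V}$ and a risk $L_\theta$. The next lemma hides the table in the input distribution, by secret sharing in the manner of [6].

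**Lemma 2.** *Given $\mathcal G$, $q$ and $\mathcal Z$, there is a map $\varphi$ with structure $\mathcal G$ and the following property. For every learner $\mathcal A$ there is a randomized map $\mathcal A'$ such that, for every table $\theta$, some product distribution gives $\varphi(S)$ the law of $Z_\theta(\sigma)$ and satisfies*
$$\mathbb E\,L(\mathcal A(S))\ge\mathbb E\,L_\theta\big(\mathcal A'(\sigma,Z_\theta(\sigma))\big).$$

*Proof.* Identify $\mathcal Z$ with a Borel subset of $\mathbb R/\mathbb Z$. Independently for each cell $(i,\tau)$, draw shares $(\zeta_{i,\tau,p})_{p\in[i]}$ uniformly subject to having sum $\theta(i,\tau)$. Let $s_p$ consist of $\sigma_p$ and of all shares $\zeta_{i,\tau,p}$ with $\tau_p=\sigma_p$. For fixed shares, the $s_p$ are independent. The $i$-th output of $\varphi$ reads $\sigma_{[i]}$ and adds the shares of the cell $(i,\sigma_{[i]})$. This rule does not involve $\theta$.

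Every other cell has a share missing from $S$, so its visible shares are independent and uniform. With random shares, $S$ can therefore be simulated from $(\sigma,Z_\theta(\sigma))$ alone. Let $\mathcal A'$ do so and run $\mathcal A$. The risk is $L_\theta$ for every choice of shares, and some choice is at least as bad for $\mathcal A$ as the average. □

## 3 A new stability inequality

Bagging stabilizes any algorithm with bounded Hilbert-valued output against the removal of one example [15]. Here we need more, since refreshing one example changes up to $\Delta$ examples at once. The next theorem shows that these changes largely cancel.

Let $B$ be the unit ball of a finite-dimensional Euclidean space. Let $\xi$ be a seed with finitely many values, independent of $S$, which determines a bag $D\subset V$. Let $w_\xi\in B$ depend only on $\xi$ and $(z_i)_{i\in D}$, and put $\bar w=\mathbb E_\xi w_\xi$. We write $U=\bigcup_{i\in D}[i]$, and $S^j$ for $S$ with the inputs of $[j]$ drawn afresh.

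**Theorem 3.** *Let $\omega_1,\dots,\omega_N>0$, write $\omega(I)=\sum_{j\in I}\omega_j$, and let $\rho=\max_T\omega(\Gamma(T))\,\mathbb P(T\subset U)$.*

1. *We have $\sum_j\omega_j\,\mathbb E\|\bar w(S)-\bar w(S^j)\|^2\le2\rho$. If $\ell(\cdot,z)$ is 1-Lipschitz for all $z$, then*
$$\mathbb E\,[L(\bar w)-L(\bar w,Z)]\le\frac1N\sqrt{2\rho\sum_j1/\omega_j}.\tag{1}$$
2. *Suppose that $\mathbb P(I\subset D)\le\prod_{i\in I}\pi_i$ for all $I\subset V$, and that every input $p$ satisfies*
$$\sum_{i:\,p\in[i]}\pi_i\le\frac12,\qquad\sum_{i:\,p\in[i]}\pi_i\,\omega(\Gamma_i)\le\gamma.\tag{2}$$
*Then $\rho\le2\gamma$.*

*Proof.* We use the Hoeffding decomposition $f=\sum_Tf^T$ of a function of $S$ [5]. It is linear in $f$, its terms are orthogonal, and $f^T$ depends only on $S_T$ and is centred in each of these inputs. In particular
$$\mathbb E\|f(S)-f(S^j)\|^2=2\sum_{T\cap[j]\ne\emptyset}\mathbb E\|f^T\|^2.$$
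For a fixed seed, $w_\xi^T=0$ unless $T\subset U$. The Cauchy–Schwarz inequality thus gives $\|\bar w^T\|^2\le\mathbb P(T\subset U)\,\mathbb E_\xi\|w_\xi^T\|^2$. Hence
$$\sum_j\omega_j\mathbb E\|\bar w(S)-\bar w(S^j)\|^2=2\sum_T\omega(\Gamma(T))\,\mathbb E\|\bar w^T\|^2\le2\rho\sum_T\mathbb E\|w_\xi^T\|^2\le2\rho.$$
Now $\bar w(S^j)$ has the law of $\bar w(S)$ and is independent of $z_j$. The left side of (1) therefore equals $\frac1N\sum_j\mathbb E[\ell(\bar w(S^j),z_j)-\ell(\bar w(S),z_j)]$, and (1) follows by the Lipschitz property and Cauchy–Schwarz.

For the second point, fix $T\ne\emptyset$. Call $(i_1,\dots,i_l)$ a *chain* if, for each $t\le l$, the set $T\setminus([i_1]\cup\dots\cup[i_{t-1}])$ is nonempty and its smallest element belongs to $[i_t]$. The members of a chain are distinct.

If $T\subset U$, then $D$ contains a chain covering $T$. For this chain $\omega(\Gamma(T))\le\sum_t\omega(\Gamma_{i_t})$, and each prefix is again a chain. Consequently
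$$\omega(\Gamma(T))\,\mathbf 1_{T\subset U}\le\sum_{l\ge1}\ \sum_{\text{chains }(i_1,\dots,i_l)}\mathbf 1_{\{i_1,\dots,i_l\}\subset D}\ \omega(\Gamma_{i_l}).$$
Take expectations, and sum over $i_l$ first, then $i_{l-1}$, and so on. By (2), the chains of length $l$ contribute at most $2^{1-l}\gamma$. □

We call a problem *convex* if its hypothesis space is $B$ and every $\ell(\cdot,z)$ is convex and 1-Lipschitz.

**Corollary 4.** *Suppose a learner for a convex problem has expected excess risk at most $\epsilon(m)$ on $m$ i.i.d. examples from any distribution, where $m\le N/(2k)$. Let $\bar w$ be its average output on $m$ examples drawn from $Z$ with replacement. Then*
$$\mathbb E\,L(\bar w)-\min L\le\epsilon(m)+2\sqrt{mk\Delta}/N.$$

*Proof.* By convexity we may assume the learner deterministic. Its guarantee for the empirical distribution gives $L(\bar w,Z)\le\min L(\cdot,Z)+\epsilon(m)$, and $\mathbb E\min L(\cdot,Z)\le\min L$. Apply theorem 3 with $\pi_i=m/N$, $\omega_j=1$ and $\gamma=mk\Delta/N$. □

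## 4 The degree complexity

The minimax excess risk of a structure for convex problems is
$$\mathcal E(\mathcal G)=\sup_{\ell,\varphi}\ \inf_{\mathcal A}\ \sup_{\mathcal D}\ \big[\mathbb E\,L(\mathcal A(S))-\min L\big].$$
Here $\ell$ ranges over convex problems of all dimensions, $\varphi$ over maps with structure $\mathcal G$, and $\mathcal D$ over product distributions.

**Definition 5.** *For $W\subset V$, let $\Psi(W)=\sum_{j\in W}\sqrt{|\Gamma_j\cap W|}$. The degree complexity of $\Gamma$ is*
$$\Lambda(\Gamma)=\frac1N\min_{W\subset V}\Big(N-|W|+\sqrt{\Psi(W)}\Big).$$

**Theorem 6.** *For every structure,*
$$\tfrac18\,\Lambda(\Gamma)\le\mathcal E(\mathcal G)\le4k^{1/4}\Lambda(\Gamma).$$

For independent examples, $\Lambda=1/\sqrt N$. Since $k\le\chi$, the theorem gives the rate up to constants whenever $\chi$ is bounded. This is the regime in which the Rademacher bounds of [16] lose only a constant.

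*Proof of the upper bound.* Put each $i$ in $D$ independently with probability $\pi_i\in(0,1/2]$, and let $\beta_i=\mathbf 1_{i\in D}/\pi_i$. Let $w_D$ be the minimizer of $\sum_i\beta_i\ell(w,z_i)$ over $B$ with least norm. Put $\bar w=\mathbb E_Dw_D$ and $w_j=\mathbb E_D[\beta_jw_D]\in B$.

Fix $S$. The variables $\beta_j-1$ are orthogonal, with variances at most $1/\pi_j$. Bessel's inequality gives $\sum_j\pi_j\|w_j-\bar w\|^2\le1$, a weighted form of the bound of [15]. By the Lipschitz property and Jensen's inequality, every $w\in B$ satisfies
$$\sum_j\ell(\bar w,z_j)\le\sum_j\|w_j-\bar w\|+\mathbb E_D\sum_j\beta_j\ell(w_D,z_j)\le\sqrt{\sum_j1/\pi_j}+\sum_j\ell(w,z_j).$$
Together with (1), this yields
$$N\big(\mathbb E\,L(\bar w)-\min L\big)\le\sqrt{\sum_j1/\pi_j}+\sqrt{2\rho\sum_j1/\omega_j}.\tag{3}$$

Choose $\omega_j=\Delta_j^{-1/2}$ and $1/\pi_i=\sqrt k\,\big(\omega(\Gamma_i)+2\sqrt{\Delta_i}\big)$. If $k_p$ examples read the input $p$, each of them has $\sqrt{k\Delta_i}\ge k_p$. So (2) holds with $\gamma=\sqrt k$. Moreover
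$$\sum_i\omega(\Gamma_i)=\sum_j\Delta_j\omega_j=\sum_j1/\omega_j=\Psi(V).$$
The right side of (3) is thus at most $(\sqrt3+2)k^{1/4}\sqrt{\Psi(V)}$.

Finally, run this algorithm only on the examples of the optimal set $W$. Each discarded example adds at most $2/N$ to the excess risk. □

The lower bound rests on the next lemma. Its losses penalize data-dependent sets of coordinates, an idea used in [13] to defeat empirical risk minimization. Here the penalties of neighbouring examples are coordinated, and a hidden reflection defeats all learners.

**Lemma 7.** *Let $(T_t)$ be a finite family of nonempty sets of inputs, with weights $u_t\ge0$. Let $b_i\in[0,1]$ satisfy $b_i^2\le m_i:=\sum_{t:T_t\subset[i]}u_t^2$, and put $b=\frac1N\sum_ib_i$. Suppose that for all $c\ge0$,*
$$b\sum_tu_tc_t\le\frac1N\sum_j\Big(\sum_{t:\,T_t\cap[j]\ne\emptyset}c_t^2\Big)^{1/2}.\tag{4}$$
*Then $\mathcal E(\mathcal G)\ge b/3$.*

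*Proof.* Take a space with an orthonormal basis made of a vector $v$ and of vectors $e_{t,\tau}$ for $\tau\in\{1,\dots,q\}^{T_t}$. Write $e_t(\sigma)=e_{t,\sigma_{T_t}}$. An example is a pair $(g,\Pi)$, where $\|g\|\le2$ and $\Pi$ is an orthogonal projection. Its loss is
$$\ell(w,(g,\Pi))=\tfrac13\big(\|\Pi w\|-\langle g,w\rangle\big).$$

Define a table as follows, with the convention $0/0=0$:
$$g_i(\sigma)=b_iv+\frac{b_i}{m_i}\sum_{t:T_t\subset[i]}u_te_t(\sigma).$$
Let $\Pi_i(\sigma)$ project on the span of those $e_{t,\tau}$ for which $\tau$ and $\sigma$ differ somewhere on $T_t\cap[i]$. Both objects depend only on $\sigma_{[i]}$. The second term of $g_i$ has norm at most 1, and its mean has norm at most $q^{-1/2}$. The risk $L_0$ of this table satisfies $L_0(v)=-b/3$.

Fix $\sigma$ and let $\nu=v-\sum_tu_te_t(\sigma)$. We claim that
$$3L_0(w)\ge-n/q-q^{-1/2}\qquad\text{for all }w\in B\cap\nu^\perp.\tag{5}$$
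Let $c_t=|\langle w,e_t(\sigma)\rangle|$, and let $X\le1$ be the right side of (4). A fresh $\sigma'$ differs from $\sigma$ in every coordinate with probability at least $1-n/q$. In that case the range of $\Pi_j(\sigma')$ contains $e_t(\sigma)$ whenever $T_t$ meets $[j]$. Hence
$$3L_0(w)\ge X-n/q-b\langle w,v\rangle-q^{-1/2}.$$
Since $w\perp\nu$, we have $\langle w,v\rangle\le\sum_tu_tc_t$, so (4) gives (5).

Now rotate the table by a Haar-distributed orthogonal map $O$. The examples become $(Og_i,O\Pi_iO^\top)$ and the risk becomes $L_0(O^\top w)$. Let $\hat w$ be the output of a map $\mathcal A'$ from lemma 2, and let $R$ be the reflection in $\nu^\perp$.

For all $i$ we have $\langle g_i(\sigma),\nu\rangle=0$ and $\Pi_i(\sigma)\nu=0$. Given $\sigma$, the maps $O$ and $OR$ therefore produce the same training data, and they have the same law. By convexity,
$$\mathbb E\,L_0(O^\top\hat w)=\tfrac12\mathbb E\big[L_0(O^\top\hat w)+L_0(RO^\top\hat w)\big]\ge\mathbb E\,L_0\big(\tfrac12(I+R)O^\top\hat w\big).$$
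The last argument lies in $B\cap\nu^\perp$. By (5), some $O$ forces an expected excess risk of at least $(b-n/q-q^{-1/2})/3$. Apply lemma 2 and let $q\to\infty$. □

*Proof of the lower bound in theorem 6.* Let $M=N\Lambda$ and $\Omega(c)=\sum_j(\sum_{i\in\Gamma_j}c_i^2)^{1/2}$. For $c\in\mathbb R_+^N$ and $a\in[0,M]^N$, put
$$\Phi(c,a)=\Omega(c)+\sum_ia_i(1-c_i).$$
Given $c$, let $W=\{i:c_i\ge1/2\}$ and $x=\sqrt{\Psi(W)}$. By the definition of $\Lambda$, we have $N-|W|\ge M-x$. Hence
$$\max_a\Phi(c,a)\ge\tfrac12x^2+\tfrac12M(M-x)\ge\tfrac38M^2.$$

The function $\Phi$ is continuous, convex in $c$ and affine in $a$, and $a$ ranges over a compact convex set. By the minimax theorem [14], some $a$ satisfies $\Phi(c,a)\ge\frac38M^2$ for all $c$. Taking $c=0$ gives $\sum_ia_i\ge\frac38M^2$. Letting $c$ grow along a ray gives $\langle a,c\rangle\le\Omega(c)$.

Scale $a$ down so that its sum equals $\frac38M^2$, and set $T_i=[i]$ and $u_i=b_i=a_i/M$. Then $b=\frac38\Lambda$ and $b\langle u,c\rangle=\frac3{8N}\langle a,c\rangle\le\Omega(c)/N$. Lemma 7 gives $\mathcal E\ge\Lambda/8$. □

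**Consequences for particular structures**

We write $\asymp$ for equality up to universal constants.

**Theorem 8.**

1. *If $\Gamma$ is regular, then $\frac1{32}\Delta^{1/4}/\sqrt N\le\mathcal E\le4(k\Delta)^{1/4}/\sqrt N$. For the matrix structure, $\mathcal E\asymp N^{-1/4}$.*
2. *Both ends of theorem 6 are attained up to constants. Every graph comes from a structure with $k\le2$. If the graph is regular and each example is repeated $\kappa$ times, the new structure satisfies $\mathcal E\asymp(k\Delta)^{1/4}/\sqrt N$.*
3. *If any two examples share at most one input, then $\mathcal E\le3\big((2k+\sqrt\Delta)/N\big)^{1/2}$. This is tight up to a constant when every example reads $r$ inputs and every input is read $k$ times.*

*Proof.* 1. The choice $W=V$ gives $\Lambda\le\Delta^{1/4}/\sqrt N$. Conversely, either $N-|W|\ge N/4$, or $\sum_{j\in W}|\Gamma_j\cap W|\ge N\Delta/2$ and hence $\Psi(W)\ge N\sqrt\Delta/2$. So $\Lambda\ge\frac14\Delta^{1/4}/\sqrt N$.

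2. Use one input per vertex and one per edge. Repetition multiplies $N$, $\Delta$ and $k$ by $\kappa$, which leaves $(k\Delta)^{1/4}/\sqrt N$ unchanged. It cannot decrease $\mathcal E$, since the repeated examples may be identical.

3. Use (3) with $\omega_j=1$ and $\pi_i=1/t$, where $t=2k+\sqrt\Delta$. It suffices to show $\rho\le2t$. Fix $T\ne\emptyset$, let $i$ maximize $h=|T\cap[i]|$, and put $T'=T\setminus[i]$. The second point of theorem 3 gives $|\Gamma(T')|\,\mathbb P(T'\subset U)\le2k\Delta/t\le\Delta$. Thus
$$|\Gamma(T)|\,\mathbb P(i\in D,\,T\subset U)\le\tfrac1t\big(\Delta+|\Gamma(T')|\big)\mathbb P(T'\subset U)\le2\sqrt\Delta.$$
A chain which covers $T$ without using $i$ has length at least $\max(h,|T|/h)$, hence at least $l=\lceil\sqrt{|T|}\rceil$. The bag contains a chain of length $l$ with probability at most $2^{-l}$. So the case $i\notin D$ contributes at most $kl^22^{-l}\le2k$, and $\rho\le2t$.

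For tightness, the graph is regular, so point 1 applies. Lemma 7 with $T_p=\{p\}$, $b_i=\sqrt{k/N}$ and $u_p=\sqrt{k/(rN)}$ also gives $\mathcal E\ge\frac13\sqrt{k/N}$. Here (4) holds because $(\sum_{p\in[j]}c_p^2)^{1/2}\ge r^{-1/2}\sum_{p\in[j]}c_p$. □

## 5 Bounds for classification

We now use the zero-one loss, on a countable domain $\mathcal X$ with countably many labels. A *partial classifier* is a map $h:\mathcal X\to\{-1,+1,*\}$, where $*$ means undefined. The data are *realizable* by a class $\mathcal H$ if some $h\in\mathcal H$ almost surely labels all examples correctly. The learner may output any classifier.

The VC dimension $d$ of a class of partial classifiers is the largest size of a set on which it realizes all sign patterns. By [1], which builds on [8], there is a predictor, symmetric in its training examples, that makes at most $d$ leave-one-out mistakes on any realizable sequence. Its expected error on $m$ i.i.d. realizable examples is at most $d/(m+1)$.

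Bagging is known to be an optimal PAC learner for i.i.d. data [10]. With small bags, it also gives a general inheritance theorem.

**Theorem 9.** *Let $\mathcal H$ be a class of partial or multiclass classifiers, and let $m=\lfloor N/(4\Delta)\rfloor$. Suppose a learner has expected error at most $\epsilon(m)$ on $m$ i.i.d. examples from any realizable distribution. Then its plurality vote over bags of size $m$ has expected error at most $4\epsilon(m)$ on realizable interdependent data. In particular, VC dimension $d$ allows error $16d\Delta/N$.*

*Proof.* Let $J$ be a sequence of $m$ independent uniform indices, and $h_J$ the output on the corresponding examples. Let $\hat h(x)$ be a most probable value of $h_J(x)$ given $Z$. Let $z_j'$ be an independent copy of $z_j$, and let $F_j$ be the event that $J$ avoids $\Gamma_j$. Then $\mathbb P(F_j)\ge3/4$.

If $\hat h$ errs on $z_j'$, then $h_J$ does so with probability at least $1/2$. Therefore
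$$\ell(\hat h,z_j')\le4\,\mathbb E_J\big[\mathbf 1_{F_j}\ell(h_J,z_j')\big].$$
For a fixed $J$ in $F_j$, the classifier $h_J$ is independent of $z_j$, so $z_j'$ may be replaced by $z_j$ in expectation. Averaging over $j$ gives $\mathbb E\,L(\hat h)\le4\,\mathbb E\,L(h_J,Z)$. Given $Z$, the bag is an i.i.d. sample from the empirical distribution, which is realizable. So the last term is at most $4\epsilon(m)$. □

The obstruction to doing better is combinatorial. A *pairing* $P$ is a set of disjoint pairs of examples. Two pairs are *adjacent* if an edge of $\Gamma$ joins them. Let $\alpha(P)$ be the largest number of mutually non-adjacent pairs in $P$.

**Theorem 10.** *Let $P$ be a nonempty pairing of a structure $\mathcal G$, and let $\eta>0$. There are a finite class of partial classifiers, of VC dimension at most $\alpha(P)+2$, and a map $\varphi$ with structure $\mathcal G$, such that every learner has expected error at least $|P|/N-\eta$ for some product distribution with realizable data.*

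The idea is to plant linear equations which reveal labels. Every large set of points contains such an equation under one of its labelings, which keeps the dimension small. Yet no equation ties a test point to the training data.

*Proof.* In each pair, give one example the label $+1$ and the other the label $-1$. Unpaired examples are always a fixed extra point with label $+1$, which all classifiers will label $+1$. From now on, cells are cells of paired examples. Take $q\ge4$ and a prime $Q>4$.

*The tables.* Consider two distinct cells $(i,\tau)$ and $(i',\tau')$ with $[i]\cap[i']\ne\emptyset$, where $i=i'$ is allowed. They *agree* if $\tau=\tau'$ on $[i]\cap[i']$, and *clash* otherwise. A *link* is either a set of two agreeing cells, or a set of four cells which splits into two clashing couples. Fix an ordering $(c_1,\dots,c_l)$ of each link $C$.

Independently for each link $C$, draw values $x_c(C)\in\mathbb Z_Q$ for all cells $c$, uniformly subject to
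$$\sum_{t=1}^lt\,x_{c_t}(C)=1.\tag{6}$$
The table $\theta$ sends a cell $c=(i,\tau)$ to a point with the label of $i$. This point consists of a *tag*, namely the pair containing $i$, and of the vector $(x_c(C))_C$.

Call $\theta$ *generic* if distinct cells receive distinct points and if, for each link $C$, no other sequence of $l$ distinct cells satisfies (6) in coordinate $C$. Another sequence gives a different linear form in the values $x_c(C)$. This form is either uniformly distributed, or a multiple of the form in (6) with a constant value other than 1. Likewise, $x_c(C)-x_{c'}(C)$ is either uniform or a nonzero constant. The numbers of cells and links do not depend on $Q$, so $\theta$ is generic with probability tending to 1 as $Q\to\infty$.

For generic $\theta$, let $h_\theta$ give each point of the table its label, and be undefined elsewhere. Let $\mathcal H$ be the set of these classifiers.

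*The dimension.* Suppose $\mathcal H$ shatters $\alpha(P)+3$ points. Among any $\alpha(P)+1$ of them, two have equal or adjacent tags. We can thus find two disjoint couples with this property. For each couple, choose in the two tags examples which share an input, and prescribe their labels to the two points.

Some $h_\theta$ realizes these four labels. A tag and a label determine an example, so under $\theta$ the cells of each couple agree or clash. The four cells therefore contain a link $C$, whose points satisfy (6).

Let $h_{\theta'}$ be any classifier defined on these points. Since $\theta'$ is generic, they are the images under $\theta'$ of the cells of $C$, in the same order. So $h_{\theta'}$ gives them the same labels as $h_\theta$, which contradicts shattering.

*The error.* Draw $\theta$ without conditioning on genericity, and consider a map $\mathcal A'$ from lemma 2. Fix $\sigma$, and a test configuration $\sigma'$ which differs from it in every coordinate. The test cell $c'=(j,\sigma'_{[j]})$ agrees with no training cell, and no two training cells clash. Hence every link containing $c'$ also contains a cell which is neither $c'$ nor a training cell.

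It follows that the vector $(x_{c'}(C))_C$ is uniform and independent of the training data. The joint law of the training data and the test point is thus the same for both members $j$ of a pair. Their labels are opposite, so their error probabilities add up to at least 1.

The expected risk is therefore at least $(1-n/q)|P|/N$. Take $q$ large and then $Q$ large. Some generic table forces expected risk at least $|P|/N-\eta$, and lemma 2 concludes. □

**Theorem 11.** *In each case below, there is a map $\varphi$ with the given structure such that every learner suffers the stated expected error on some realizable instance. The number $\eta>0$ is arbitrary.*

1. *There is a single class of VC dimension at most 3 for which, for every $r$, the error on the $r\times r$ matrix structure is at least $1/2-1/r$.*
2. *On any disjoint union of $r\times r$ matrix structures, and for any $d\ge3$, some class of VC dimension at most $d$ forces error $\min\{1/2,\,d\Delta/(6N)\}-\eta$.*
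3. *On every structure with a regular graph and $\Delta\ge2$, some class of VC dimension at most $3N/\sqrt{\Delta-1}+2$ forces error $1/6-\eta$.*

The first point separates i.i.d. learnability from learnability with $\chi=2$. The second shows that theorem 9 is optimal up to a constant, still with $\chi=2$. The third shows that the loss occurs on every regular graph of large degree.

*Proof.* 1. Pair row $i$ with column $i$, so that $|P|=N/2$ and $\alpha(P)=1$. Apply theorem 10 with $\eta=1/r$. Place the classes obtained for different $r$ on disjoint domains, each classifier being undefined outside its own domain, and take their union.

2. Use this pairing in $d-2$ of the matrices, or in all of them if there are fewer. Note that $(d-2)r\ge d\Delta/6$.

3. Let each vertex $i$ choose a uniform neighbour $f(i)\ne i$, independently. Call a set $I$ *bad* if, for every $i\in I$, the vertex $f(i)$ has $i$ as its only neighbour in $I$.

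Let $|I|=a$, and let $n_i$ count the vertices whose only neighbour in $I$ is $i$. Since $\sum_in_i\le N$, the set $I$ is bad with probability $\prod_in_i/(\Delta-1)\le\big(N/(a(\Delta-1))\big)^a$. For $a=\lceil3N/\sqrt{\Delta-1}\rceil$, a bad set of size $a$ exists with probability at most
$$\Big(\frac{eN}a\cdot\frac N{a(\Delta-1)}\Big)^a\le(e/9)^3<0.03.$$
Also $\mathbb E|f(V)|\ge(1-1/e)N$, so $|f(V)|\ge N/2$ with probability at least $1/4$. Fix $f$ with $|f(V)|\ge N/2$ and no bad set of size $a$.

Keep one arc $i\to f(i)$ into each vertex of $f(V)$. Each kept arc meets at most two others, so at least $N/6$ of them are vertex-disjoint. These form the pairing $P$. The tails of mutually non-adjacent arcs form a bad set, so $\alpha(P)\le a-1$. Apply theorem 10. □

*Remark* 12. Theorem 11 also applies to total multiclass classifiers. As in [11], replace the symbol $*$ in each $h$ by a new label specific to $h$. A learner which sees such a label outputs $h$, and otherwise uses the predictor of [1]. It makes at most $\max(d,1)$ leave-one-out mistakes, so the i.i.d. rate is preserved. The hard instances remain realizable, and the lower bounds are unchanged.

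## 6 Conclusion

The fractional chromatic number controls uniform convergence for interdependent data, but it does not control learning. With two colours, a learnable classification problem can become impossible, and the convex rate can drop from $N^{-1/2}$ to $N^{-1/4}$. Guarantees are still inherited through bagging, at a price set by the degrees.

Two gaps remain for individual structures. For convex losses with unbounded $k$, the dependency graph does not determine the rate, and we have closed the factor $k^{1/4}$ only in the cases of theorem 8. For classification on a given regular graph, we only locate the effective sample size between $N/\Delta$ and $N/\sqrt\Delta$. It would be interesting to know whether the pairings of theorem 10 always give its value.
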